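# Calculation errors and curvature in the shrinking projection method without convex half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura proved that the shrinking projection method for the resolvent of a convex function withstands vanishing projection errors on complete CAT(1) spaces with distances less than $\pi/2$ and convex half-spaces. We study how far the last assumption can be weakened. On a sufficiently small ball of radius $\rho$ in a Hilbert manifold of curvature at most 1, we prove convergence when the errors vanish and the relative errors are at most a small multiple of $\rho^{-2}$. This order is the best possible if the Jacobi operators of two unit vectors at the center differ by a noncompact operator. In that case two inexact steps can force divergence, however accurately the later projections are computed. Consequently, small balls in the Grassmannian of $k$-planes in an infinite-dimensional Hilbert space withstand all vanishing errors exactly when $k=1$. We also construct a CAT(0) space on which the method diverges with no errors at all.

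## 1 Introduction

The shrinking projection method of Takahashi, Takeuchi, and Kubota [12] approximates a solution by projecting a given point onto a decreasing sequence of intersections of half-spaces. Kimura carried it to the real Hilbert ball [5], and later obtained the following result for convex minimization with inexact projections.

**Theorem 1** (Kimura [6]). *Let $X$ be a complete* CAT(1) *space in which all distances are less than $\pi/2$ and all half-spaces $\{z\in X: d(y,z)\le d(x,z)\}$ are convex. Let $f$ be a proper lower semicontinuous convex function on $X$ with resolvent $J_f$ and $S=\operatorname{argmin}f\neq\emptyset$. Take $\{\alpha_n\}\subset[0,1[$ with $\alpha_0=\sup_n\alpha_n<1$ and $\{\epsilon_n\}\subset[0,\pi/4[$, and put $\epsilon_0=\limsup_n\epsilon_n$. Suppose that $x_1=u\in X$, $C_1=X$,*

$$
\begin{aligned}
y_n&=\alpha_nx_n\oplus(1-\alpha_n)J_fx_n,\\
C_{n+1}&=\{z\in X:d(y_n,z)\le d(x_n,z)\}\cap C_n,\\
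x_{n+1}&\in C_{n+1},
\end{aligned}\tag{1}
$$

*and $\cos d(u,x_n)\ge\cos d(u,C_n)\cos\epsilon_n$ for $n\in\mathbb N$. Then $\limsup_n d(x_n,J_fx_n)\le2\epsilon_0/(1-\alpha_0)$. If $\epsilon_0=0$, then $f(J_fx_n)\to\min f$ and $\{x_n\}$ converges to the metric projection $P_Su$.*

The assumption on half-spaces is severe. By a theorem of Busemann [2], a complete finite-dimensional Riemannian manifold with convex bisectors has constant curvature. Recent projection methods on Hadamard manifolds meet the same difficulty, and either assume that their separating sets are convex [9] or use horospheres instead [3]. However, the inexact scheme makes sense for nonconvex $C_n$, since approximate nearest points always exist. One may therefore hope to remove the assumption from Theorem 1.

In this paper we show that this is impossible, and we measure the obstruction on Hilbert manifolds of curvature at most 1. On a sufficiently small ball of radius $\rho$, the exact method is well defined and converges. It also tolerates vanishing errors of relative size up to a small multiple of $\rho^{-2}$ (Corollary 5).

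Our main result, Theorem 6, gives counterexamples of the same order whenever the Jacobi operators of two unit vectors at the center differ by a noncompact operator. Thus the conclusion of Theorem 1 itself forces the curvature to be isotropic modulo compact operators. Theorem 9 shows that on a singular space even the exact method can fail.

## 2 Preliminaries

In what follows, $X$ is a complete CAT(1) space of diameter at most $D\in\,]0,\pi/2[$, and $c=D\cot D\le1$. We refer to [1] for these spaces. The point $\alpha x\oplus(1-\alpha)y$ lies on the segment $[x,y]$ at distance $\alpha d(x,y)$ from $y$.

We call a function $h$ on $X$ *$m$-convex* if $h(\gamma(t))-mt^2$ is convex for every unit speed geodesic $\gamma$. Each $d(\cdot,z)$ is convex, and each $d(\cdot,z)^2$ is $c$-convex [10]. A bounded continuous $m$-convex function $h$ with $m>0$ has a unique minimizer $p$, and $h(z)\ge h(p)+m\,d(z,p)^2$ for all $z$.

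Put $\varphi(r)=\tan r\sin r=\sec r-\cos r$. Its power series $r^2+r^4/6+\cdots$ has nonnegative coefficients, so $\varphi'(r)/r$ is increasing and at least 2 on $]0,\pi/2[$. The function $f$ will always be proper, lower semicontinuous, and convex, with $S=\operatorname{argmin}f\ne\emptyset$. Kimura and Kohsaka [7] showed that the resolvent

$$J_fx=\operatorname*{argmin}_{y\in X}\bigl(f(y)+\varphi(d(y,x))\bigr)$$

is well defined and that $\operatorname{Fix}J_f=S$.

We call a sequence satisfying (1), with $x_1=u$, $C_1=X$, and $\{\alpha_n\}\subset[0,1[$, an *orbit*. Its *errors* are the numbers $\epsilon_n\in[0,\pi/2[$ defined by $\cos d(u,x_n)=\cos d(u,C_n)\cos\epsilon_n$. We define $\alpha_0$ and $\epsilon_0$ as in Theorem 1. Since $d(u,x_n)$ is the hypotenuse of a spherical right triangle with legs $d(u,C_n)$ and $\epsilon_n$, we have

$$\epsilon_n\le d(u,x_n),\qquad d(u,x_n)^2\le d(u,C_n)^2+\epsilon_n^2.\tag{2}$$

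We say that an orbit has *relative error at most $\sigma$* if

$$d(u,x_n)\le d(u,C_n)+\sigma\,d(x_n,J_fx_n)\tag{3}$$

for all $n$. Criteria of this kind, for the evaluation of resolvents, go back to Rockafellar [11].

For $x\ne y$, the half-space $\{z:d(y,z)\le d(x,z)\}$ is the set where the function

$$g_{x,y}(z)=\frac{d(y,z)^2-d(x,z)^2}{d(x,y)}$$

is nonpositive.

**Lemma 2.** *Let $x\in X$, $w=J_fx$, and $r=d(x,w)$. Then*

$$f(w)\le\min f+D\varphi'(r).\tag{4}$$

*If $y\in[x,w]$ and $y\neq x$, then for every $z\in X$,*

$$g_{x,y}(z)\le\frac{2(f(z)-f(w))}{\varphi'(r)}-cr.\tag{5}$$

*Proof.* We may assume $r>0$. Since $g_{x,y}(w)\le-r$, it suffices to consider $z\ne w$ with $f(z)<\infty$. Let $\vartheta$ be the angle at $w$ between $x$ and $z$. Compare $w$ with nearby points of $[w,z]$ in the definition of $J_f$. The convexity of $f$ and the first variation formula [1, II.3.6] give

$$f(z)-f(w)\ge\varphi'(r)\,d(w,z)\cos\vartheta,$$

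which implies (4).

Let $\gamma:[0,r]\to X$ be the geodesic from $w$ to $x$, and let $h(t)=d(\gamma(t),z)^2$. Since $h(t)-ct^2$ is convex,

$$g_{x,y}(z)\le\frac{h(0)-h(r)}r\le-h'(0+)-cr=2d(w,z)\cos\vartheta-cr.$$

This proves (5). □

By (5), every orbit satisfies $S\subset C_n$. The triangle inequality also gives

$$(1-\alpha_n)\,d(x_n,J_fx_n)=d(x_n,y_n)\le2d(x_n,z)\qquad(z\in C_{n+1}).\tag{6}$$

**Lemma 3.** *If an orbit has $\alpha_0<1$ and $\epsilon_0=0$, then each of its convergent subsequences converges to $P_Su$.*

*Proof.* The limit $v$ lies in every $C_n$, since these sets are closed and decreasing. By (6), $J_fx_n\to v$ along the subsequence. Hence $v\in S$ by (4) and lower semicontinuity. Finally, (2) and $S\subset C_n$ give $d(u,v)\le d(u,S)$. □

Thus convergence under vanishing errors needs no assumption on half-spaces when $X$ is compact.

By a *Hilbert manifold* we mean a smooth manifold $M$ modeled on a Hilbert space, with a smooth Riemannian metric that induces the topology of each tangent space; see [8]. We always assume that the sectional curvature is at most 1. The *Jacobi operator* of $\xi\in T_oM$ is the bounded self-adjoint operator $R_\xi z=R(z,\xi)\xi$. The sign is chosen so that $\langle R_\xi z,z\rangle$ is the sectional curvature for an orthonormal pair $\xi,z$.

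Fix $o\in M$, and let $B_\rho$ be the closed ball of radius $\rho$ about $o$. For small $\rho$, this ball is complete and convex, and $d^2$ is smooth near it. It is also a CAT(1) space, by the usual comparison of Jacobi fields, which does not depend on the dimension.

We use *scaled coordinates*, in which a vector $z\in T_oM$ with $|z|\le2$ stands for the point $\exp_o(\rho z)$. In these coordinates the Christoffel symbols are $O(\rho^2)$, and the metric tensor divided by $\rho^2$ is

$$|v|^2-\tfrac13\rho^2\langle R_zv,v\rangle+O(\rho^3|v|^2).$$

Hence geodesics differ from line segments by $O(\rho^2)$ in the $C^1$ norm. Computing their energy gives the standard expansion

$$F(x,z):=\rho^{-2}d(x,z)^2=|x-z|^2-\frac{\rho^2}3\langle R(z,x)x,z\rangle+O(\rho^3).\tag{7}$$

By Taylor's theorem for $d^2$ at $(o,o)$, the first three derivatives of the remainder are also $O(\rho^3)$. All these estimates are uniform for $|x|,|z|\le2$.

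## 3 Approximation of the minimizer under relative errors

We first prove a convergence theorem in which the sets $C_n$ need not be convex. The proof uses the classical device of an exact penalty function [13]. The main point is that the convexity of $f$ allows one penalty parameter to serve for all $n$.

**Theorem 4.** *Let $X$ be a complete* CAT(1) *space of diameter at most $D<\pi/2$, and suppose that all $g_{x,y}$ are $(-\Lambda)$-convex for some $\Lambda\ge0$. Let $\sigma\ge0$ satisfy*

$$m:=c-\frac{2D\Lambda(1+\sigma)}c>0.$$

*Let $\{x_n\}$ be an orbit with relative error at most $\sigma$ and $\alpha_0<1$. Then each $C_n$ has a unique point nearest to $u$, and*

$$\limsup_{n\to\infty}d(x_n,J_fx_n)\le\frac{2\epsilon_0}{(1-\alpha_0)\sqrt m}.$$

*If $\epsilon_0=0$, then $x_n\to P_Su$ and $f(J_fx_n)\to\min f$. Moreover, for given $f$, $u$, and $\{\alpha_n\}$, there is exactly one orbit whose errors are all zero.*

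*Proof.* Put $w_k=J_fx_k$, $r_k=d(x_k,w_k)$, and $I_n=\{k<n:r_k>0\}$. For $r_k>0$, write $g_k=g_{x_k,y_k}$. Fix $K>2D(1+\sigma)/c$ with $c-K\Lambda>0$, and define

$$\Phi_n(z)=d(u,z)^2+K\max\bigl(\{0\}\cup\{g_k(z):k\in I_n\}\bigr).$$

This function is $(c-K\Lambda)$-convex and equals $d(u,\cdot)^2$ on $C_n$. Let $p_n$ be its minimizer.

We show by induction that $p_n\in C_n$, and hence that $\min\Phi_n=d(u,C_n)^2$. This is clear for $n=1$. Suppose that it holds for all smaller indices, but that $p_n\notin C_n$.

Near $p_n$, the function $\Phi_n$ is the maximum of the convex functions $h_k=d(u,\cdot)^2+Kg_k$, $k\in I_n$. A local minimum of a convex function is global, so $\max_kh_k\ge\min\Phi_n$ on $X$. As in [4], separate the convex set

$$\{t\in\mathbb R^{I_n}:\text{there is }z\in X\text{ with }h_k(z)\le t_k\text{ for all }k\}$$

from the open set $\{t:\max_kt_k<\min\Phi_n\}$. We obtain weights $\mu_k\ge0$ with sum 1 such that

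$$d(u,z)^2+K\sum_{k\in I_n}\mu_kg_k(z)\ge\min\Phi_n\qquad(z\in X).\tag{8}$$

Let $l\in I_n$. We have $\min\Phi_n\ge\min\Phi_l=d(u,C_l)^2$, and (3) gives $d(u,w_l)\le d(u,C_l)+(1+\sigma)r_l$. Therefore

$$d(u,w_l)^2-\min\Phi_n\le2D(1+\sigma)r_l.$$

Put $\omega_k=\mu_k/\varphi'(r_k)$. Taking $z=w_l$ in (8) and using (5), we get

$$Kc\sum_k\mu_kr_k\le2D(1+\sigma)r_l+2K\sum_k\omega_k\bigl(f(w_l)-f(w_k)\bigr).$$

Multiply by $\omega_l$ and sum over $l$. The values of $f$ cancel, and thus

$$Kc\Bigl(\sum_k\mu_kr_k\Bigr)\Bigl(\sum_l\omega_l\Bigr)\le2D(1+\sigma)\sum_l\omega_lr_l.$$

On the other hand, since $\varphi'$ is increasing,

$$\Bigl(\sum_k\mu_kr_k\Bigr)\Bigl(\sum_l\omega_l\Bigr)-\sum_l\omega_lr_l=\frac12\sum_{k,l}\mu_k\mu_l(r_k-r_l)\Bigl(\frac1{\varphi'(r_l)}-\frac1{\varphi'(r_k)}\Bigr)\ge0.$$

Hence $Kc\le2D(1+\sigma)$, a contradiction. This completes the induction.

It follows that $p_n$ is the unique point of $C_n$ nearest to $u$, so it does not depend on $K$. The argument used (3) only for indices less than $n$. Therefore the orbit with $x_n=p_n$ for all $n$ can be constructed recursively, and it is the only orbit without errors.

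Using the $(c-K\Lambda)$-convexity of $\Phi_n$ and letting $K\downarrow2D(1+\sigma)/c$, we obtain

$$m\,d(z,p_n)^2\le d(u,z)^2-d(u,C_n)^2\qquad(z\in C_n).$$

Since $\{d(u,C_n)\}$ is nondecreasing and bounded, the choice $z=p_l$ with $l\ge n$ shows that $\{p_n\}$ is a Cauchy sequence. The choice $z=x_n$ and (2) give $d(x_n,p_n)\le\epsilon_n/\sqrt m$. By (6),

$$(1-\alpha_0)r_n\le2\bigl(\epsilon_n/\sqrt m+d(p_n,p_{n+1})\bigr),$$

which proves the estimate. If $\epsilon_0=0$, then $\{x_n\}$ converges, and Lemma 3 and (4) finish the proof. □

**Corollary 5.** *Let $M$ be a Hilbert manifold of curvature at most 1, and let $o\in M$. There is $A_1>0$ such that the following holds for all sufficiently small $\rho$. Every orbit in $X=B_\rho$ with $\alpha_0<1$ and relative error at most $A_1\rho^{-2}$ satisfies*

$$\limsup_{n\to\infty}d(x_n,J_fx_n)\le\frac{4\epsilon_0}{1-\alpha_0},$$

*and converges to $P_Su$ if $\epsilon_0=0$. The orbit without errors exists and is unique.*

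*Proof.* In scaled coordinates, let $G=F(y,\cdot)-F(x,\cdot)$. By (7), its first derivative is $O(|x-y|)$ and its second derivative is $O(\rho^2|x-y|)$. A geodesic $\gamma$ of unit speed for $d/\rho$ has $\gamma''=O(\rho^2)$, so $(G\circ\gamma)''=O(\rho^2|x-y|)$.

We have $g_{x,y}=\rho^2G/d(x,y)$ and $d(x,y)\ge\rho|x-y|/2$. Returning to the original arc length, we see that $g_{x,y}$ is $(-L\rho)$-convex, with $L>0$ independent of $x$, $y$, and $\rho$. Apply Theorem 4 with $D=2\rho$, $\Lambda=L\rho$, and $\sigma=1/(8L\rho^2)$. Then $m\to1/2$ as $\rho\to0$, so $m\ge1/4$ for small $\rho$. □

## 4 Divergence of the iterative sequence

We now show that the bound on the relative error cannot in general be dropped, and that its order cannot be improved. Two inexact steps will produce half-spaces whose intersection is a very thin wedge. Curvature opens this wedge in infinitely many orthogonal directions, and each later step closes only finitely many of them.

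**Theorem 6.** *Let $M$ be a Hilbert manifold of curvature at most 1, and let $o\in M$. Suppose that $R_\xi-R_{\xi'}$ is not compact for some unit vectors $\xi,\xi'\in T_oM$. Then there are $A_2,\delta>0$ such that the following holds for all sufficiently small $\rho$.*

*Let $B_\rho\subset X\subset M$, where $X$, with the distance of $M$, is a complete* CAT(1) *space of diameter less than $\pi/2$. There are a proper lower semicontinuous convex function $f$ on $X$ with a unique minimizer $p\neq o$, and points $u=x_1,x_2,x_3$, such that for every $\{\alpha_n\}\subset[0,1[$:*

(i) *$x_1,x_2,x_3$ are the first terms of an orbit, and $\epsilon_2,\epsilon_3\le2\rho$;*

(ii) *every orbit with these first terms and with $\epsilon_n\le\delta\rho$ for all $n\ge4$ has relative error at most $A_2\rho^{-2}$, and satisfies*

$$J_fx_n=o,\qquad d(x_n,J_fx_n)\ge\delta\rho,\qquad d(x_n,p)\ge\rho/2\qquad(n\ge4).$$

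*Proof.* The vectors $\xi+\xi'$ and $\xi-\xi'$ are nonzero and orthogonal. Let $\tau$ and $\nu$ be their normalizations. Since $\langle R(z,v)v',z\rangle$ is symmetric in $v$ and $v'$, the quadratic form

$$Q(z)=-\tfrac16\langle R(z,\tau)\nu,z\rangle$$

is a nonzero multiple of $\langle(R_\xi-R_{\xi'})z,z\rangle$.

A noncompact self-adjoint operator has a nonzero point in its essential spectrum. Hence there are unit vectors $e_j$, converging weakly to 0, with $Q(e_j)\to q\ne0$. We may take them orthogonal to $\tau$ and $\nu$. Replacing $\nu$ by $-\nu$ if necessary, we may assume $q>0$. Note that $Q(\tau)=0$. Let $N=\sup_{|z|=1}|Q(z)|\ge q$, and put

$$\beta=\frac q{12N}\le\frac1{12},\qquad\delta=\frac\beta2,\qquad\theta=q\rho^2,\qquad\eta=\frac{\beta\theta}{100}.$$

We work in scaled coordinates and write $s(z)=-\langle z,\tau\rangle$ and $a(z)=\langle z,\nu\rangle$. The constants in $O(\cdot)$ below depend only on $M$, $o$, $\tau$, $\nu$, and $q$.

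We first define the function and the initial points. Let $u=-\tau$, $p=\tau/2$, and

$$f(t\tau)=2\rho^2\eta\theta\,(1/2-t)\quad(0\le t\le1/2),\qquad f=+\infty\ \text{ outside }[o,p].$$

Let $\gamma_2$ be the geodesic with $\gamma_2(0)=p$ and $\gamma_2'(0)=\nu$, and let $\gamma_3(t)=-t(\nu+\theta\tau)$. Put $x_2=\gamma_2(\eta)$ and $x_3=\gamma_3(\eta)$.

By the Gauss lemma, $\gamma_2$ is orthogonal to $[o,p]$ at $p$. Thus $p$ minimizes both $d(x_2,\cdot)$ and $f$ on $[o,p]$, and $J_fx_2=p$. For $x\in X$ with $|x|\le2$ and $s(x)>0$, the right derivative at 0 of the convex function $f(t\tau)+\varphi(d(x,t\tau))$ is

$$-2\rho^2\eta\theta+\rho\,\varphi'(\rho|x|)\frac{s(x)}{|x|}\ge2\rho^2\bigl(s(x)-\eta\theta\bigr).$$

Therefore

$$J_fx=o\quad\text{whenever }|x|\le 2\text{ and }s(x)\ge\eta\theta.\tag{9}$$

In particular, $J_fx_1=J_fx_3=o$.

Next we describe the half-spaces $H_k=\{z\in X:d(y_k,z)\le d(x_k,z)\}$ for $k\le3$. Let $z\in X$ with $|z|\le2$. By (7), $F(u,z)-F(0,z)=1-2s(z)+O(\rho^2)$. Since $y_1\in[u,o]$ and $d(\cdot,z)$ is convex,

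$$s(z)\le1/4\ \Longrightarrow\ z\in H_1.\tag{10}$$

For $k=2,3$, we have $y_k=\gamma_k(\alpha_k\eta)$. The function $h_k(t)=F(\gamma_k(t),z)$ satisfies $h_k''=2+O(\rho^2)\in[0,4]$ on $[0,\eta]$. Hence

$$h_k'(0)\ge0\ \Longrightarrow\ z\in H_k\ \Longrightarrow\ h_k'(0)\ge-4\eta.\tag{11}$$

By (7) for $k=2$, and by the first variation formula at $o$ for $k=3$,

$$h_2'(0)=2\bigl(\rho^2Q(z)-a(z)\bigr)+O(\rho^3),\qquad h_3'(0)=2\bigl(a(z)-\theta s(z)\bigr).\tag{12}$$

For $z=x_3$ we get $h_2'(0)=2\eta+O(\rho^3)>0$, because $\eta$ is a fixed positive multiple of $\rho^2$. Together with (10), this gives $x_2\in H_1=C_2$ and $x_3\in H_1\cap H_2=C_3$. The three initial points lie in $B_\rho$, so (i) follows from (2).

If $z\in C_4$ and $|z|\le2$, then (11) and (12) give $\theta s(z)\le\rho^2Q(z)+5\eta$. Since $Q(z)\le N|z|^2$, we obtain

$$|z|^2\ge12\beta\bigl(s(z)-\beta/20\bigr).\tag{13}$$

We now consider the points

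$$z_j=-\beta\tau+\beta\theta\nu+\sqrt{3\beta/2}\;e_j\in B_\rho.$$

They satisfy $s(z_j)=\beta$ and $a(z_j)=\beta\theta$, so they belong to $H_1\cap H_3$. Since $Q(\tau)=0$ and $e_j\to0$ weakly, we have $\lim_jQ(z_j)=3\beta q/2+O(\rho^2)$. Thus

$$\lim_{j\to\infty}\bigl(\rho^2Q(z_j)-a(z_j)\bigr)=\beta q\rho^2/2+O(\rho^4).$$

By (11) and (12), $C_4$ contains all but finitely many $z_j$. Moreover, since $\beta\le1/12$,

$$F(u,z_j)=(1-\beta)^2+\frac{3\beta}2+O(\rho^2)\le1-\frac\beta3.\tag{14}$$

Let

$$W=\{x\in C_4:d(u,x)^2\le(1-\beta/4)\rho^2\},$$

and let $x\in W$. Then $|x|\le2$ and $1-2s(x)+|x|^2+O(\rho^2)\le1-\beta/4$, so $s(x)\ge\beta/10$. From (9) and (13) we get

$$J_fx=o,\qquad|x|^2\ge6\beta s(x)\ge\tfrac35\beta^2>\delta^2.\tag{15}$$

Using (7) and the weak convergence of $\{e_j\}$, we also have

$$\liminf_{j\to\infty}\bigl(F(x,z_j)-F(0,z_j)\bigr)\ge|x|^2-2\beta s(x)-O(\rho^2)\ge\tfrac25\beta^2-O(\rho^2)>0.$$

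The smallness required of $\rho$ does not depend on $x$. By the convexity of the distance, for all but finitely many $j$,

$$d(y,z_j)\le d(x,z_j)\quad\text{for every }y\in[x,J_fx].\tag{16}$$

Finally, take an orbit as in (ii). Suppose that $n\ge4$ and that $C_n$ contains all but finitely many $z_j$, as it does for $n=4$. By (2) and (14),

$$d(u,x_n)^2\le(1-\beta/3+\delta^2)\rho^2\le(1-\beta/4)\rho^2.$$

Hence $x_n\in W$, and (16) shows that $C_{n+1}$ again contains all but finitely many $z_j$. By induction, $x_n\in W$ for every $n\ge4$.

Now (15) gives $J_fx_n=o$ and $d(x_n,o)\ge\delta\rho$ for $n\geq4$. For these $n$ we also have $d(x_n,p)\ge d(u,p)-d(u,x_n)\ge\rho/2$. For all $n\in\mathbb N$ we have $d(u,x_n)\le2\rho$ and $d(x_n,J_fx_n)\ge\rho\eta/2$. Therefore (3) holds with $\sigma=4/\eta=A_2\rho^{-2}$, where $A_2=400/(\beta q)$. □

Since $C_n\neq\emptyset$, the errors $\epsilon_4,\epsilon_5,\dots$ can be kept below any prescribed positive numbers. The resulting orbits with $\epsilon_0=0$ violate all three conclusions of Theorem 1. If $\alpha_0<1$, then (6) shows that they have no convergent subsequence.

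Let us call $X$ *stable* if, for all $f$ and $u$, every orbit with $\alpha_0<1$ and $\epsilon_0=0$ converges to $P_Su$. Taking $\rho$ small in Theorem 6 gives the following necessary condition.

**Corollary 7.** *Let $X$ be a subset of a Hilbert manifold $M$ of curvature at most 1. Suppose that $X$, with the distance of $M$, is a complete* CAT(1) *space of diameter less than $\pi/2$. If $X$ is stable, then $R_\xi-R_{\xi'}$ is compact for all unit vectors $\xi,\xi'$ at every interior point of $X$. The same holds if convergence is assumed, for all $f$ and $u$, only for orbits with $\alpha_n\equiv0$ and $\sum_{n\ge1}\epsilon_n$ below a fixed positive number.*

For example, no small ball in the product of the infinite-dimensional Hilbert sphere with $\mathbb R$ is stable, although Theorem 1 applies to small balls in both factors. Indeed, $R_\xi=0$ for $\xi$ tangent to the line, while $R_{\xi'}$ is a projection of infinite rank for a unit vector $\xi'$ tangent to the sphere.

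The complex case of the next result shows that the conclusion of Corollary 7 cannot be strengthened to constant curvature.

**Corollary 8.** *Let $M$ be the Grassmannian of $k$-dimensional subspaces, $k\in\mathbb N$, of an infinite-dimensional real or complex Hilbert space. Give it twice the usual distance, so that its curvature is at most 1. A sufficiently small ball $B_\rho\subset M$ is stable if and only if $k=1$.*

*Proof.* Let $k\ge2$. Take an orthonormal basis $v_1,\dots,v_k$ of the subspace $o$, and an orthonormal sequence $w_0,w_1,\dots$ in $o^\perp$. Let $E_{ij}$ be the unit tangent vector that rotates $v_i$ toward $w_j$. For $j\ge1$, the pair $E_{10},E_{1j}$ is tangent to a totally geodesic real projective plane of curvature $1/4$. The pair $E_{20},E_{1j}$ is tangent to a totally geodesic flat torus. Hence

$$\langle(R_{E_{10}}-R_{E_{20}})E_{1j},E_{1j}\rangle=1/4$$

along an orthonormal sequence, and $B_\rho$ is not stable by Corollary 7.

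Let $k=1$, and represent points by unit vectors, so that $\cos(d(x,z)/2)=|\langle x,z\rangle|$. Take an orbit with $\alpha_0<1$ and $\epsilon_0=0$. By (2), $d(u,x_n)\to\ell:=\sup_nd(u,C_n)$. Every subsequence has a further subsequence converging weakly to some $tv$, where $|v|=1$ and $0\le t\le1$. From $|\langle x_n,o\rangle|\ge\cos(\rho/2)$ we get $t>0$ and $v\in B_\rho$.

The inequalities $|\langle y_n,z\rangle|\ge|\langle x_n,z\rangle|$ are homogeneous in $z$ and pass to weak limits. Thus $v$ lies in every $C_n$, and $d(u,v)\ge\ell$. It follows that

$$\cos(\ell/2)=t\cos(d(u,v)/2)\le t\cos(\ell/2).$$

Hence $t=1$, and the convergence is strong. By Lemma 3, $v=P_Su$. □

The errors in Theorem 6 are indispensable on $B_\rho$, by Corollary 5. On a singular space, no error is needed.

**Theorem 9.** *There are a complete* CAT(0) *space $X$ of diameter less than $\pi/2$, a proper lower semicontinuous convex function $f$ with $S\ne\emptyset$, and $u\in X$ with the following property. For $\alpha_n\equiv0$, orbits without errors exist, and every such orbit satisfies*

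$$J_fx_n=w,\qquad d(x_n,w)\ge\frac1{25},\qquad d(x_n,x_l)=\frac2{25}\qquad(l>n\ge10),$$

*where $w$ is a point of $X\setminus S$ independent of $n$.*

*Proof.* Glue a countably infinite family of copies of the rectangle $[0,24]\times[0,5]$, which we call pages, along $X_0=[0,24]\times[0,1]$. The result is the product of an interval and a complete tree. Write $(s,t)$ for the coordinates on a page, and let $d$ be the length metric divided by 100.

The function $\psi(r)=r^{-1}\frac{d}{dr}\varphi(r/100)$ is positive and increasing. Let $f=\max\{\ell_1,\ell_2\}$ on $X_0$ and $f=+\infty$ elsewhere, where

$$\ell_1(s,t)=4\psi(4)(18-s),\qquad\ell_2(s,t)=\psi(\sqrt{10})\bigl(3(18-s)-t\bigr).$$

Then $S\neq\emptyset$, since $X_0$ is compact. For $x$ in a page and $v\in X_0$, we have $J_fx=v$ if $\psi(|x-v|)(x-v)$ is a Euclidean subgradient of $f$ at $v$. Now $f=\ell_1$ at $(s,0)$ for $s\le18$, and $f=\ell_2$ at $(19,1)$. Therefore

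$$J_f(s,0)=(s+4,0)\quad(0\le s\le14),\qquad J_f(16,0)=(19,1).$$

Let $u=(0,0)$. Without errors, we successively get $C_k=\{s\ge2k-2\}$ and $x_k=(2k-2,0)$ for $k\le9$. On each page, $C_{10}$ is then given by

$$s\ge16,\qquad3s+t\ge53.$$

Since $(16,5)=(1,0)+5(3,1)$, the unique point of this planar set nearest to $u$ is its corner $(16,5)$. Let $z_j$ be the copy of this corner on the $j$th page. The $z_j$ are exactly the points of $C_{10}$ nearest to $u$, and $d(z_i,z_j)=8/100$ for $i\ne j$.

The point $w=J_fz_j=(s,t)\in X_0$ does not depend on $j$, and $r=|z_j-w|\ge4$. On $X_0$, the function $f$ is strictly decreasing and $4\psi(4)$-Lipschitz in the first coordinate. The derivative of $\varphi(d(z_j,\cdot))$ in that coordinate at $w$ is $\psi(r)(s-16)$. The minimality of $w$ thus gives $16\le s\le20$. Hence $w\notin S$ and $r\le\sqrt{41}<8$.

Consequently, the half-space generated at $z_j$ excludes $z_j$ and contains every other $z_i$. For each $n\ge10$, the points of $C_n$ nearest to $u$ are therefore exactly the $z_j$ that have not yet been visited. □

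We conclude by comparing the two bounds. Fix $\{\alpha_n\}$ with $\alpha_0<1$. Let $\sigma^*(\rho)$ be the supremum of those $\sigma$ for which, for all $f$ and $u$, every orbit in $B_\rho$ with $\epsilon_0=0$ and relative error at most $\sigma$ converges to $P_Su$. If the half-spaces of $B_\rho$ are convex, then $\sigma^*(\rho)=\infty$ for small $\rho$ by Theorem 1. Under the curvature assumption of Theorem 6, we have instead

$$A_1\rho^{-2}\le\sigma^*(\rho)\le A_2\rho^{-2}$$

for all sufficiently small $\rho$. Neither constant depends on $\{\alpha_n\}$, so no choice of the coefficients changes this order. We have not determined the best constants, nor whether the necessary condition of Corollary 7 is sufficient for stability in general.
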